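# A Short Proof that Ordered Logic Programs Do Not Need Negation as Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Nieuwenborgh and Vermeir showed that, under their preferred answer set semantics, negation as failure can be removed from the heads and bodies of an ordered logic program. We give a short, self-contained proof for their own translation. It has the generality of the original, covering countable, ground, non-disjunctive programs whose labelled rules carry a well-founded partial order. The proof identifies the rules violated on either side of the translation, and yields an order isomorphism between all extended answer sets. For finite programs, we also obtain their $\Sigma_2^P$- and $\Pi_2^P$-hardness results from a single reduction.

**Keywords:** answer set programming, preference, negation as failure, expressiveness

## 1 Introduction

An answer set obeys every rule of a program and contains only what the rules derive (Gelfond and Lifschitz 1988; 1991). Van Nieuwenborgh and Vermeir (2006), cited below as [VV], keep the second requirement and relax the first. In an *extended answer set*, a rule may be violated if an applied rule with an opposite conclusion *defeats* it. An order on the rules says which violations matter most, and the best extended answer sets are called *preferred*.

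**Example 1.** Consider the following rules, where $r_2$ is more important than $r_1$.

$$r_1:\ walk \leftarrow \mathit{not}\ rain \qquad r_2:\ \mathit{not}\ walk \leftarrow tired \qquad r_3:\ tired \leftarrow$$

There are two extended answer sets. In $\{tired, walk\}$, rule $r_1$ defeats $r_2$. In $\{tired\}$, which is the preferred one, $r_2$ defeats $r_1$. If $r_2$ is deleted, $\{tired\}$ ceases to be an extended answer set, although $\mathit{not}\ walk$ is still true in it. Thus a conclusion can defeat a rule, but a mere assumption cannot.

The main expressiveness theorem of [VV], their Theorem 20, says that this behaviour can be reproduced with classical negation and order alone. They translate a ground, non-disjunctive program $P$ with a well-founded rule order into a program $N_s(P)$ without negation as failure, from which the preferred answer sets of $P$ can be read off.

We prove this theorem for the same translation. Three choices make the argument short.

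- A single symmetric relation, *clash*, describes all conflicts. The two kinds of negation then need no separate cases.
- Every interpretation of $P$, answer set or not, is lifted to $N_s(P)$ so that derivations and defeats correspond rule by rule. Both directions of the equivalence then follow at once.
- Two extended answer sets are compared only on the most important rules where they differ. The translation leaves these rules unchanged, apart from a tie case that is settled by a short induction.

Section 2 recalls extended answer sets. Section 3 adds the order, proves the theorem, and gives a brief proof of the complexity results of [VV] for finite programs. Section 4 discusses earlier work and Section 5 concludes. Two elementary lemmas are proved in the appendix. No result of [VV] is used.

## 2 Extended Answer Sets

### 2.1 Preliminaries and Notation

**Literals.** A *literal* is an atom $a$ or its classical negation $\neg a$, with $\neg\neg a=a$. An *extended literal* is a literal $l$ or a *naf-literal* $\mathit{not}\ l$. Two extended literals *clash* if they form a pair $\{l,\neg l\}$ or $\{l,\mathit{not}\ l\}$.

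**Programs.** A *rule* $e\leftarrow\beta$ has an extended literal $e$ as head and a finite set $\beta$ of extended literals as body. The head may be missing, in which case the rule is a *constraint*. A *program* is a countable set of ground rules. Following the convention of [VV], rules are labelled, so that different occurrences of a rule are kept apart.

**Interpretations.** An *interpretation* $I$ of a program $Q$ is a set of literals over the atoms of $Q$ that contains no pair $l,\neg l$. A literal $l$ is true in $I$ if $l\in I$, and $\mathit{not}\ l$ is true otherwise. Clashing extended literals are never true together.

A rule is *applicable* in $I$ if its body is true. An applicable rule is *applied* if it has a true head, and *violated* otherwise. We write $V(I)$ for the set of violated rules, and $Q_I=Q\setminus V(I)$ for the set of *satisfied* rules.

**Answer sets.** To form the Gelfond–Lifschitz reduct $Q^I$, delete each rule with a false naf-literal in its body or a true naf-literal as its head. Then erase all remaining naf-literals. The interpretation $I$ is an *answer set* of $Q$ if it is a $\subseteq$-minimal interpretation satisfying $Q^I$.

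### 2.2 Defeat and Derivations

**Definition 1.** A rule is **defeated** in $I$ if its head clashes with the head of a rule applied in $I$. An interpretation $I$ of $Q$ is **founded** if it is an answer set of $Q_I$. It is an **extended answer set** if it is founded and every rule in $V(I)$ is defeated.

A constraint has no head and cannot be defeated, so extended answer sets satisfy all constraints.

Foundedness can be tested without reducts. Define inductively that a literal is **derivable** in $I$ if it is the head of a rule applied in $I$ whose body literals, other than naf-literals, are all derivable in $I$.

**Lemma 1.** *An interpretation $I$ is founded iff all its members are derivable in $I$.*

In particular, each member of a founded interpretation is the head of an applied rule.

In [VV], the heads $\mathit{not}\ l$ and $\mathit{not}\ \neg l$ also count as opposed. This gives the same extended answer sets. Indeed, if a founded $I$ violates a rule with head $\mathit{not}\ l$, then $l\in I$, and the applied rule that derives $l$ already defeats it.

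## 3 Ordered Programs and Preferred Answer Sets

### 3.1 Definitions and Basic Results

**Definition 2.** An **ordered program** is a pair $P=\langle R,<\rangle$, where $R$ is a program and $<$ is a well-founded strict partial order on $R$. Smaller rules are more important. The extended answer sets of $P$ are those of $R$.

For two extended answer sets, write $I\sqsubset J$ if $V(I)\ne V(J)$ and for every $r\in V(I)\setminus V(J)$ there is an $r'\in V(J)\setminus V(I)$ with $r'<r$.

An extended answer set $J$ is **preferred** if there is no $I\sqsubset J$. It is **proper** if it violates no $<$-minimal rule of $R$.

This is the definition of [VV], phrased with violated instead of satisfied rules. Intuitively, the comparison is decided by the most important disagreements. We write $\triangle$ for symmetric difference.

**Lemma 2.** *$I\sqsubset J$ iff $V(I)\triangle V(J)$ is nonempty and all its $<$-minimal members lie in $V(J)$.*

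It follows that $\sqsubset$ is asymmetric. It therefore also agrees with the strict order that [VV] define separately for programs without negation as failure.

### 3.2 Removing Negation as Failure

Fix an ordered program $P=\langle R,<\rangle$, and let $L$ be the set of literals over its atoms. For each extended literal $e$ over these atoms take a fresh atom $[e]$, written $\phi(e)$ in [VV]. Put $[\beta]=\{[e]\mid e\in\beta\}$.

**Definition 3** ([VV]). The ordered program $N_s(P)$ consists of the following rules.

| Level | Name | Rule | One for each |
|---|---|---|---|
| $R_n$ | default | $[\mathit{not}\ l]\leftarrow$ | $l\in L$ |
| $R'$ | copy | $[e]\leftarrow[\beta]$ | rule $e\leftarrow\beta$ of $R$ |
| $R'$ | guard | $\neg[f]\leftarrow[\beta],[e]$ | rule $e\leftarrow\beta$ of $R$ and $f$ clashing with $e$ |
| $R_c$ | copy | $\leftarrow[\beta]$ | constraint $\leftarrow\beta$ of $R$ |
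| $R_c$ | clash constraint | $\leftarrow[e],[f]$ | clashing pair $e,f$ |
| $R_c$ | output | $l\leftarrow[l]$ | $l\in L$ |

The levels are ordered by $R_c<R'<R_n$. Rules in $R'$ are ordered as the rules of $R$ from which they come. There are no other comparisons.

The program $N_s(P)$ has no negation as failure. Its guards let a conclusion defeat whatever clashes with it. Defaults have no guards, since assumptions must not defeat anything.

**Example 2.** Rule $r_2$ of Example 1 yields the copy $[\mathit{not}\ walk]\leftarrow[tired]$ and the guard $\neg[walk]\leftarrow[tired],[\mathit{not}\ walk]$. When this guard is applied, it defeats the copy of $r_1$.

**Theorem 1.** *Let $P$ be an ordered program as in Definition 2. The map $M\mapsto M\cap L$ is a bijection from the extended answer sets of $N_s(P)$ onto those of $P$, and it preserves and reflects $\sqsubset$. All extended answer sets of $N_s(P)$ are proper.*

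*In particular, $S$ is a preferred answer set of $P$ iff $S=M\cap L$ for some proper preferred answer set $M$ of $N_s(P)$.*

*Proof.* For any interpretation $S$ of $R$, define its *lift*

$$S'=S\ \cup\ \{[e]\mid e\text{ is true in }S\}\ \cup\ \{\neg[f]\mid f\text{ clashes with the head of a rule applied in }S\}.$$

Clashing extended literals are never both true in $S$. So $S'$ is an interpretation and violates no clash constraint. Since $[e]\in S'$ iff $e$ is true in $S$, we can read off the status of the other rules.

- **(a)** The copy of $r$ is applied (violated) in $S'$ iff $r$ is applied (violated) in $S$.
- **(b)** The default for $l$ is applied if $l\notin S$, and violated if $l\in S$.
- **(c)** A guard of $r$ is applicable iff $r$ is applied in $S$, and the output for $l$ is applicable iff $l\in S$. The heads of the applicable guards and outputs are exactly the members of $S'$ that are not atoms $[e]$.

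Hence

$$V(S')=\{\text{copy of }r\mid r\in V(S)\}\ \cup\ \{\text{default for }l\mid l\in S\}.\tag{1}$$

**Step 1: every extended answer set $M$ of $N_s(P)$ is a lift.**

Let $X=\{e\mid[e]\in M\}$. By the clash constraints, $X$ contains no clashing pair. If $\mathit{not}\ l\notin X$, then the default for $l$ is violated. It is therefore defeated by an applied guard with head $\neg[\mathit{not}\ l]$, and the body of such a guard contains $[l]$. So $X$ contains exactly one of $l$ and $\mathit{not}\ l$ for each $l\in L$. This makes $X$ the set of extended literals true in the interpretation $S=X\cap L$.

Thus $M$ and $S'$ have the same atoms $[e]$, and so the same applicable guards and outputs. None of these rules is defeated in $M$: defeating $\neg[f]\leftarrow[\beta],[e]$ requires $[f]\in M$, defeating $l\leftarrow[l]$ requires $[\neg l]\in M$, and either would put a clash in $X$. So their heads belong to $M$. Being founded, $M$ has no further members besides its atoms $[e]$. By (c), $M=S'$.

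**Step 2: $S$ is an extended answer set iff $S'$ is one.**

By (b), every atom $[\mathit{not}\ l]\in S'$ is derivable. By (a), the applied rules with head $[l]$ are the copies of the applied rules with head $l$. By induction on derivations, $[l]$ is therefore derivable in $S'$ iff $l$ is derivable in $S$. By (c), the remaining members of $S'$ are derivable once its atoms $[e]$ are. Lemma 1 now shows that $S'$ is founded iff $S$ is.

Suppose both are founded. If the default for $l$ is violated, then $l\in S$. So $l$ is the head of a rule applied in $S$, and a guard of that rule defeats the default. The copy of a rule $r$ with head $f$ is defeated iff a guard with head $\neg[f]$ is applied, which by (c) means that $r$ is defeated in $S$. Constraints are defeated on neither side. By (1), all rules in $V(S')$ are defeated iff all rules in $V(S)$ are.

As $S'\cap L=S$, Steps 1 and 2 give the bijection. By (1), an extended answer set $S'$ violates only rules of $R'\cup R_n$. Such rules lie above the outputs, so $S'$ is proper.

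**Step 3: for extended answer sets $S$ and $T$, we have $S\sqsubset T$ iff $S'\sqsubset T'$.**

By (1), $V(S')\triangle V(T')$ consists of the copies of the rules in $V(S)\triangle V(T)$, which lie in $R'$, and the defaults for $S\triangle T$, which lie above them.

If $V(S)\ne V(T)$, the minimal members of this set are just the copies of the minimal members of $V(S)\triangle V(T)$. The claim follows from Lemma 2 and (a).

If $V(S)=V(T)$, then $S\not\sqsubset T$. Only defaults remain, and they are pairwise incomparable, so $S'\sqsubset T'$ would give $S\subsetneq T$. But $S\subseteq T$ forces $T\subseteq S$, by induction on derivations in $T$. Indeed, let $r=(l\leftarrow\beta)$ be applied in $T$, with the ordinary literals of $\beta$ in $S$. The naf-literals of $\beta$ are true in $T$ and hence in $S$, so $r$ is applicable in $S$. Since $r\notin V(T)=V(S)$, we get $l\in S$. Hence $S'\not\sqsubset T'$.

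The last assertion of the theorem follows because an order isomorphism preserves minimal elements. ∎

### 3.3 Complexity

The other half of the expressiveness analysis in [VV] consists of their Theorems 14–17 and Corollary 2. One reduction proves all the lower bounds. The only outside fact needed is that deciding the truth of $\forall X\,\exists Y\,F$, with $F$ in conjunctive normal form, is $\Pi_2^P$-complete (Stockmeyer 1976; Wrathall 1976).

**Theorem 2.** *For finite ground ordered programs, deciding whether a given literal belongs to some preferred answer set is $\Sigma_2^P$-complete. Deciding whether it belongs to all of them is $\Pi_2^P$-complete. Both statements hold with or without negation as failure, and also for proper preferred answer sets.*

*Proof.* By Lemma 1, extended answer sets can be recognized in polynomial time. Properness and $\sqsubset$ are also polynomial-time tests. Both upper bounds follow by guessing $J$, with or without the literal, and checking that no $I\sqsubset J$ exists.

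Given $\forall X\,\exists Y\,F$, take a fresh atom $s$ and the following rules:

- the facts $p\leftarrow$ and $\neg p\leftarrow$ for each $p\in X\cup Y\cup\{s\}$;
- the constraint $\leftarrow s,\neg l_1,\dots,\neg l_k$ for each clause $l_1\vee\dots\vee l_k$ of $F$;
- the rule $s\leftarrow s$, which is never violated.

Place $s\leftarrow s$ below all other rules, so that every extended answer set is proper. Place $s\leftarrow$ below $\neg s\leftarrow$ and below the facts for $Y$. Make no other comparisons.

A violated fact is defeated iff the opposite literal is true. So the extended answer sets are the total truth assignments satisfying $s\to F$, and each violates exactly the facts that are false in it. The only fact that lies below another is $s\leftarrow$. Hence $I\sqsubset J$ iff $s\in I$, $\neg s\in J$, and $I$ and $J$ agree on $X$.

Every assignment to $X$ extends to an extended answer set containing $\neg s$. Such a set is preferred iff no assignment to $Y$ then makes $F$ true. Thus $\neg s$ belongs to some preferred answer set iff the formula is false, and $s$ belongs to all of them iff it is true. ∎

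## 4 Relationship to Other Approaches

### 4.1 The Original Proofs

The semantics, the translation and the statements reproved here are due to Van Nieuwenborgh and Vermeir, who also studied the elimination question in a conference paper (2003). Our comparison is with the proof in [VV], and we know of no simpler published one.

The correspondence between extended answer sets is also theirs: on founded interpretations, our lift equals the set described in their Lemmas 9 and 10. They prove the two directions separately, go through five groups of rules, and compute least models of reducts in each direction. Our lift records exactly which heads are opposed by an applied rule. Facts (a)–(c) therefore hold for every interpretation, and Step 2 replaces those computations. Equation (1) and Lemma 2 likewise replace the two separate arguments about preference.

Step 3 also covers a case that their proof of Theorem 20 passes over. That proof obtains a rule of $R'$ from the need to compensate for a violated default. If $V(S)=V(T)$ and $S\subsetneq T$, there would be no such default. Our final induction excludes this case.

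The use of incomparable facts to freeze the outer variables in Theorem 2 comes from the reductions of [VV], who in turn credit Eiter and Gottlob (1995). We use constraints and a switch $s$ to treat both reasoning problems together. The rule $s\leftarrow s$ takes care of properness, since otherwise both $x\leftarrow$ and $\neg x\leftarrow$ would be minimal for each $x\in X$.

### 4.2 Standard Ingredients

Lemma 1 adapts the description of stable models as well-supported models (Elkan 1990; Fages 1994). The induction in Step 3 is the familiar argument that one stable model cannot properly contain another. Treating naf-literals as fresh atoms appears in Eshghi and Kowalski (1989) and, with negation in heads, in Alferes et al. (2000).

The relation $\sqsubset$ is a form of the multiset ordering of Dershowitz and Manna (1979), and Geffner and Pearl (1992) compare sets of violated defaults in this way. Lemma 2 is a folklore property of such orderings.

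## 5 Conclusions and Directions for Further Research

The translation $N_s$ reproduces the violations of the original program and adds a less important layer that never changes a comparison. The elimination theorem follows from this observation. We have not revisited the algorithm of [VV], their simulations of disjunction and ordered disjunction, or their application to database repair.

An extension to disjunctive heads would need a new treatment of ties. The rule $a\vee\mathit{not}\ a\leftarrow$ has the nested answer sets $\emptyset$ and $\{a\}$ (Inoue and Sakama 1998), and neither violates a rule. The last part of Step 3 therefore does not carry over.

## Appendix: Proofs

**Lemma 1.** *An interpretation $I$ is founded iff all its members are derivable in $I$.*

*Proof.* Let $G=(Q_I)^I$. A rule of $G$ that is applicable in $I$ comes from a rule of $Q_I$ that is applicable, and hence applied, in $I$. That rule has an ordinary literal as head, because rules with a true naf-literal as head were deleted. Conversely, every applied rule with an ordinary head contributes such a rule to $G$.

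The other rules of $G$ are inapplicable in every $J\subseteq I$. So $J\subseteq I$ satisfies $G$ iff it is closed under the applied rules with ordinary heads, their naf-literals erased. The set $I$ is closed in this sense, and the least closed set consists of the derivable literals. Hence $I$ is minimal iff all its members are derivable. ∎

**Lemma 2.** *$I\sqsubset J$ iff $V(I)\triangle V(J)$ is nonempty and all its $<$-minimal members lie in $V(J)$.*

*Proof.* Put $D=V(I)\triangle V(J)$. Both sides require $D\neq\emptyset$.

$(\Longrightarrow)$ Each member of $D$ outside $V(J)$ has a smaller member of $D$, so it is not minimal.

$(\Longleftarrow)$ Let $r\in V(I)\setminus V(J)$. By well-foundedness and transitivity, $D$ has a minimal member $r'\le r$. Then $r'\in V(J)\setminus V(I)$, so $r'\ne r$ and $r'<r$. ∎

## References

Alferes, J. J., Leite, J. A., Pereira, L. M., Przymusinska, H., and Przymusinski, T. C. 2000. Dynamic updates of non-monotonic knowledge bases. *Journal of Logic Programming* 45, 43–70.

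Dershowitz, N. and Manna, Z. 1979. Proving termination with multiset orderings. *Communications of the ACM* 22, 465–476.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15, 289–323.

Elkan, C. 1990. A rational reconstruction of nonmonotonic truth maintenance systems. *Artificial Intelligence* 43, 219–234.

Eshghi, K. and Kowalski, R. A. 1989. Abduction compared with negation by failure. In *Proc. ICLP 1989*. MIT Press.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1, 51–60.

Geffner, H. and Pearl, J. 1992. Conditional entailment: Bridging two approaches to default reasoning. *Artificial Intelligence* 53, 209–244.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. ICLP/SLP 1988*. MIT Press, 1070–1080.

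Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Generation Computing* 9, 365–385.

Inoue, K. and Sakama, C. 1998. Negation as failure in the head. *Journal of Logic Programming* 35, 39–78.

Stockmeyer, L. J. 1976. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1–22.

Van Nieuwenborgh, D. and Vermeir, D. 2003. Order and negation as failure. In *Proc. ICLP 2003*. LNCS 2916, Springer.

[VV] Van Nieuwenborgh, D. and Vermeir, D. 2006. Preferred answer sets for ordered logic programs. *Theory and Practice of Logic Programming* 6, 107–167. Numbering follows arXiv:cs/0407049 (2004).

Wrathall, C. 1976. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3, 23–33.
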